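\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\af}{\mathrm{a}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{A Fredholm alternative for the sum of two algebraic maximal monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Let $S$ and $T$ be maximal monotone operators on $\R^n$ whose graphs are real algebraic sets. We prove, without any regularity condition, that the inclusion $p^*\in S(p+x)+Tx$ is solvable if and only if it is solvable after each graph is replaced by its affine hull. If the sum has nonempty domain, it is maximal monotone, its range is an affine subspace, and the nonempty solution sets are translates of the orthogonal complement of this subspace. When $T$ is polyhedral instead, the solvability criterion holds with only the graph of $S$ replaced. The main tool is a doubling inequality for the Fitzpatrick function of an algebraic maximal monotone operator, whose constant depends on the degree of the graph but not on the dimension. In reflexive Banach spaces, and provided that the sum is maximal monotone, we obtain the corresponding criterion for surjectivity when $S$ is a polynomial operator or a superposition operator generated by algebraic graphs of bounded degree, $T$ being any monotone operator.\\

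\section{Introduction}

Given maximal monotone operators $S$ and $T$ on a reflexive Banach space $X$, one would like to know for which $p\in X$ and $p^*\in X^*$ the inclusion
\begin{equation}\label{E1}
p^*\in S(p+x)+Tx
\end{equation}
has a solution. Convex analysis supplies a necessary condition: the domains of two representative functions, suitably reflected and translated, must meet. This is not sufficient, and the gap is usually closed by a regularity condition. Conditions of interiority type are given in \cite{b, ML, SS, Z} and, beyond reflexive spaces, in \cite{RM}. Bo\c t and Grad \cite{BG} showed that what is missing is exactly the lower semicontinuity and the exactness of an infimal convolution at one point, and derived weaker conditions of closedness type. The theorem of Brezis and Haraux \cite{BH} describes the closure and the interior of the range of a sum, under a hypothesis that excludes the rotation by a right angle. To verify such conditions one has to know how the operators behave at infinity. Unconditional answers are classical for linear equations in $\R^n$, for monotone linear complementarity problems (cf. \cite{C}) and for the minimization of convex polynomials (cf. \cite{BK}, and \cite{SSW} for a recent quantitative version).

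In this paper we give an unconditional answer for all maximal monotone operators on $\R^n$ that are defined, explicitly or implicitly, by polynomial equations. They may be multivalued or nonsmooth, and they need not be subdifferentials. For two such operators, \eqref{E1} is solvable if and only if the \textit{linear} system obtained by replacing the graphs with their affine hulls is solvable (Theorem 8). In particular, the semicontinuity and exactness requirements of \cite{BG} follow from the condition on the domains. The sum obeys the Fredholm alternative: if \eqref{E1} has exactly one solution for one $p^*$, then it has exactly one solution for every $p^*$ (Corollary 11). One of the operators may also be polyhedral, in which case the solvability criterion holds with its graph left unchanged. These statements fail already for a smooth semialgebraic function on the real line. In reflexive spaces we treat polynomial operators and superposition operators generated by algebraic graphs of bounded degree. As long as the sum is maximal monotone, such an operator can be replaced by the affine hull of its graph without changing the closure of the range or the surjectivity of the sum (Theorem 9).

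The proofs rest on a doubling inequality for the Fitzpatrick function (Theorem 5). We reduce it, with no loss in the constant, to monotone curves in the plane, where it follows from parity and compactness. The use of parity to obtain surjectivity comes from the theorem of Bia\l ynicki-Birula and Rosenlicht \cite{BR} that injective polynomial self-maps of $\R^n$ are onto (see also \cite{KR}). For convex polynomials, growth estimates obtained by restriction to lines are used in \cite{ACZ, SSW}. The treatment of the duality product as a quadratic form follows \cite{SS}, and the passage from Fitzpatrick functions to ranges follows the regularization method of \cite{BH}.

\section{Preliminaries}

Throughout, $X$ is a reflexive real Banach space. The space $\R^n$ carries the Euclidean norm and is identified with its dual. We write $\cl$, $\co$ and $\aff$ for the closure, the convex hull and the affine hull, the last two being taken without closure. A point $x$ of a convex set $F$ belongs to $\sqri F$ if $\cup_{t>0}\,t(F-x)$ is a closed linear subspace. For $z=(x,x^*)$ and $w=(y,y^*)$ in $X\times X^*$ put
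$$c(z)=\langle x^*,x\rangle,\qquad [z,w]=\langle x^*,y\rangle+\langle y^*,x\rangle,$$
so that $c(z+w)=c(z)+[z,w]+c(w)$.

An operator $S:X\rightrightarrows X^*$ has graph $G(S)$, domain $D(S)$ and range $R(S)$. It is \textit{monotone} if $c(a-b)\geq 0$ for all $a,b\in G(S)$, and \textit{maximal monotone} if, in addition, it has no proper monotone extension. We use the same words for the graph. By $S^\af$ we denote the operator with
$$G(S^\af)=\aff G(S),$$
which in general is not monotone. The inclusion \eqref{E1} is solvable exactly when $(p,p^*)\in G(S)-G(-T)$.

For a monotone operator $S$ with nonempty graph, the \textit{Fitzpatrick function} $\varphi_S$ and the associated gap $H_S$ are
$$\varphi_S(z)=\sup_{b\in G(S)}\big\{[z,b]-c(b)\big\},\qquad H_S(z)=\varphi_S(z)-c(z)=\sup_{b\in G(S)}\big\{-c(z-b)\big\}.$$
The function $\varphi_S$ is convex and $H_S$ vanishes on $G(S)$. Translating the graph translates $H_S$, and hence $\dom\varphi_S=\{z:\varphi_S(z)<+\infty\}$, by the same vector.

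Suppose that $S$ is maximal monotone. Then $H_S>0$ outside $G(S)$. Consequently, if $a,b\in G(S)$ and $c(a-b)=0$, the segment joining $a$ and $b$ lies in $G(S)$, because $c$ is affine and $\varphi_S$ is convex on it. The family ${\cal F}_S$ of \textit{representative functions} consists of the convex lower semicontinuous functions $f_S\geq c$ that agree with $c$ on $G(S)$. Its least element is $\varphi_S$ (cf. \cite{F}). We put $\hat f_S(x,x^*)=f_S(x,-x^*)$.

We use three classical results (cf. \cite{Mi, R2, SS}). By Rockafellar's surjectivity theorem, $S+\varepsilon J$ is surjective when $S$ is maximal monotone, $\varepsilon>0$ and $J=\partial\frac12\|\cdot\|^2$. By his sum theorem, the sum of two maximal monotone operators is maximal monotone if one of them is defined everywhere. Finally, for $X=\R^n$ let $\mu(x,x^*)=x+x^*$. On a monotone set $G$ one has $\|a-b\|\leq\|\mu(a)-\mu(b)\|$, and by Minty's theorem $G$ is maximal if and only if $\mu(G)=\R^n$.

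The next statement is a known variant of the lemma of Brezis and Haraux (cf. \cite{BH, SS, Z}). We include its short proof.\\

\textbf{Proposition 1.} {\it Let $M:X\rightrightarrows X^*$ be maximal monotone. Let $F\subseteq X^*$ be a convex set that contains $R(M)$ and is contained in the projection of $\dom\varphi_M$ onto $X^*$. Then $\sqri F\subseteq R(M)$ and $F\subseteq\cl R(M)$.}\\

\textbf{Proof.} After a translation, the point of $F$ under consideration is $0$. For $k\geq1$ choose $(x_k,x_k^*)\in G(M)$ with $-kx_k^*\in Jx_k$. For $(y,y^*)\in\dom\varphi_M$ the definition of $\varphi_M$ gives $\langle y^*,x_k\rangle+(\|x_k\|^2-\|x_k\|\|y\|)/k\leq\varphi_M(y,y^*)$, whence
\begin{equation}\label{E2}
\langle y^*,x_k\rangle+\frac{\|x_k\|^2}{2k}\leq\varphi_M(y,y^*)+\frac{\|y\|^2}{2}.
\end{equation}
Taking $y^*=0$ we get $\|x_k^*\|=\|x_k\|/k\to0$, so $0\in\cl R(M)$.

Suppose that $\cup_{t>0}\,tF$ is a closed subspace. It is then the annihilator $V^\perp$ of a closed subspace $V\subseteq X$. By \eqref{E2} and the uniform boundedness principle, $\dist(x_k,V)$ is bounded. As $R(M)\subseteq V^\perp$, maximality gives $M(x+v)=Mx$ for $x\in X$ and $v\in V$. Hence $x_k^*\in Mx_k'$ for a bounded sequence $(x_k')$. If $x$ is the weak limit of a subsequence, then $\langle y^*,y-x\rangle\geq0$ for all $(y,y^*)\in G(M)$, so $0\in Mx$.\hfill$\Box$\\

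A subset of $\R^m$ is \textit{algebraic} if it is the set of all common real zeros of a family of real polynomials. An operator on $\R^n$ is called \textit{algebraic} if its graph is algebraic, and \textit{polyhedral} if its graph is a finite union of convex polyhedra. For an algebraic set $G\subseteq\R^m$, let $G_\C$ be the smallest complex algebraic subset of $\C^m$ containing it. The \textit{degree} of a complex algebraic set is the sum of the degrees of its irreducible components. The degree of an algebraic operator $S$ is that of $G(S)_\C$.

We need the following standard facts. A property holds for \textit{generic} $t\in\C^k$ if it holds outside a proper algebraic subset. It then holds on an open dense subset of $\R^k$.
\begin{enumerate}
\item[(G1)] (cf. \cite[Section 2.8]{BCR}, \cite{W}) The set $G_\C$ is invariant under conjugation, its real points form $G$, and its complex dimension equals $\dim G$. Semialgebraic bijections preserve dimension, and an $n$-dimensional semialgebraic subset of $\R^n$ has interior points.
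\item[(G2)] (cf. \cite[Chapters I--II]{Sh}) Let $Y\subseteq\C^m$ be algebraic and $\ell:\C^m\to\C^k$ be linear. For generic $t$ the fibre $Y_t=Y\cap\ell^{-1}(t)$ is empty or has dimension at most $\dim Y-k$. If $\dim Y=k$, the generic fibres have the same finite cardinality and, for a linear form $s$, the coefficients of the polynomial $\sigma\mapsto\prod_{z\in Y_t}(\sigma-s(z))$ are rational functions of $t$.
\item[(G3)] (cf. \cite{He}) The degree of a complex algebraic set does not increase when it is intersected with an affine subspace, or replaced by the Zariski closure of a linear image.
\end{enumerate}

As for linear relations, maximality of an algebraic monotone operator is a matter of dimension. This is an instance of the parity argument of \cite{BR}.\\

\textbf{Proposition 2.} {\it An algebraic monotone operator $S$ on $\R^n$ is maximal monotone if and only if $\dim G(S)=n$. In this case $G(S)$ is irreducible.}\\

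\textbf{Proof.} Necessity follows from Minty's theorem and (G1). Conversely, let $G$ be an irreducible component of $G(S)$ of dimension $n$. Since $\mu|_G$ has a Lipschitz inverse, $\mu(G)$ is closed, and by (G1) it has interior points. Over a generic real point of this interior, the fibre of $\mu$ in $G_\C$ is invariant under conjugation and has exactly one real element. So the generic fibres have odd cardinality, and every fibre over a generic real point has a real element. Thus $\mu(G)=\R^n$. Hence $G$ is maximal monotone and $G=G(S)$.\hfill$\Box$

\section{The Fitzpatrick function of an algebraic operator}

We begin in the plane. In the coordinates $t=\xi+\eta$, $\sigma=\eta-\xi$, the maximal monotone sets $\gamma\subseteq\R^2$ are the graphs $\sigma=g(t)$ of the $1$-Lipschitz functions $g:\R\to\R$. We say that a nonzero real polynomial $f$ \textit{separates} $\gamma$ if
\begin{equation}\label{E3}
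f(\xi,\eta)\,\big(\eta-\xi-g(\xi+\eta)\big)\geq0\quad\forall(\xi,\eta)\in\R^2.
\end{equation}
Equivalently, for each $(\xi_0,\eta_0)\in\gamma$ one has $f\geq0$ on the quadrant $\{\xi\leq\xi_0,\ \eta\geq\eta_0\}$ and $f\leq0$ on the quadrant $\{\xi\geq\xi_0,\ \eta\leq\eta_0\}$. Let ${\cal C}_d$ be the family of maximal monotone subsets of $\R^2$ that contain the origin and are separated by a polynomial of degree at most $d$. It is invariant under interchanging the coordinates and under multiplying them by positive numbers. We write $H_\gamma$ for the gap of the operator with graph $\gamma$.\\

\textbf{Lemma 3.} {\it For every $d\geq1$ and $\lambda\in\R$ there is a positive constant $K=K(d,\lambda)\geq\lambda^2$ such that
$$H_\gamma(\lambda\alpha,\lambda\beta)\leq K\big(H_\gamma(\alpha,\beta)+|\alpha\beta|\big)\quad\forall\gamma\in{\cal C}_d\ \ \forall(\alpha,\beta)\in\R^2.$$}

\textbf{Proof.} \textit{Step 1. If $\gamma\in{\cal C}_d$ is not a coordinate axis, then both coordinates map it onto $\R$.} By symmetry it suffices to consider $\eta$. Write a separating polynomial as $f=\sum_{j=0}^ka_j(\eta)\xi^j$ with $a_k\neq0$. There are points $(\xi_1,\eta_1),(\xi_2,\eta_2)\in\gamma$ with $\eta_1<\eta_2$. Choose $\eta\in(\eta_1,\eta_2)$ with $a_k(\eta)\neq0$. Then $f(\xi,\eta)\geq0$ for $\xi\leq\xi_1$ and $f(\xi,\eta)\leq0$ for $\xi\geq\xi_2$, so $k$ is odd. It follows that $f$ takes both signs on all but finitely many horizontal lines. By \eqref{E3} each such line meets $\gamma$. The projection of $\gamma$ is an interval, so it is $\R$.

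\textit{Step 2. For every $r>0$ there is $m_r\geq1$, depending only on $d$ and $r$, such that, whenever $(1,1)\in\gamma\in{\cal C}_d$,}
\begin{equation}\label{E4}
(\xi,\eta)\in\gamma,\ \ \min\{|\xi|,|\eta|\}\leq r\quad\Longrightarrow\quad\max\{|\xi|,|\eta|\}\leq m_r.
\end{equation}
Otherwise, by symmetry, there are such sets $\gamma_k$ and points $(\xi_k,\eta_k)\in\gamma_k$ with $|\eta_k|\leq r$ and $|\xi_k|\to\infty$. Let $g_k$ be the corresponding Lipschitz functions, and let $f_k$ be separating polynomials of degree at most $d$ whose coefficient vectors have norm one. Along a subsequence, $g_k$ converges locally uniformly and $f_k$ converges to a nonzero polynomial. The inequality \eqref{E3} passes to the limit, so the limit curve belongs to ${\cal C}_d$. It contains $(1,1)$, and by Step 1 it contains points with ordinates $\pm(r+1)$. These are limits of points of $\gamma_k$, whose abscissas enclose $\xi_k$ for large $k$ by monotonicity. This contradicts $|\xi_k|\to\infty$.

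\textit{Step 3. The inequality.} We may assume that $H_\gamma(\alpha,\beta)$ is finite. If $\gamma$ is an axis, this forces $(\alpha,\beta)\in\gamma$, and the left-hand side is $0$. Otherwise, take any $m>H_\gamma(\alpha,\beta)+|\alpha\beta|$. By Step 1 there is $(\xi_0,\eta_0)\in\gamma$ with $\xi_0,\eta_0>0$ and $\xi_0\eta_0=m$. Dividing the coordinates by $\xi_0$ and $\eta_0$ divides all terms of the inequality by $m$. It is therefore enough to prove $H_\gamma(\lambda\alpha,\lambda\beta)\leq K$ when
$$(1,1)\in\gamma\quad\mbox{and}\quad H_\gamma(\alpha,\beta)+|\alpha\beta|\leq1.$$
In this situation
\begin{equation}\label{E5}
\alpha\eta+\beta\xi\leq\xi\eta+1\quad\forall(\xi,\eta)\in\gamma.
\end{equation}
At $(1,1)$ this gives $\alpha+\beta\leq2$, which together with $|\alpha\beta|\leq1$ implies $\alpha,\beta\leq3$. By Step 1 there is also $(\xi,\eta)\in\gamma$ with $\max\{\xi,\eta\}=-1$, and by \eqref{E4} both its coordinates lie in $[-m_1,-1]$. At this point \eqref{E5} shows that $\alpha\eta$ and $\beta\xi$ are at most $4m_1+1$. Hence $|\alpha|,|\beta|\leq5m_1$.

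Put $r=5(1+|\lambda|)m_1$. Since $\xi\eta\geq0$ on $\gamma$, a point of $\gamma$ with $(\xi-\lambda\alpha)(\eta-\lambda\beta)<0$ must satisfy $\min\{|\xi|,|\eta|\}\leq r$. By \eqref{E4}, the constant $K=(m_r+r)^2$ has the required property.\hfill$\Box$\\

The second lemma produces curves of this kind from an operator on $\R^n$. Let $\pi(x,x^*)=(x_1,x_1^*)$.\\

\textbf{Lemma 4.} {\it Let $S$ be an algebraic maximal monotone operator on $\R^n$, of degree at most $d$, with $0\in G(S)$, and let
$$\Gamma=\{(x,x^*)\in G(S):x_i+x_i^*=0,\ i=2,\dots,n\}.$$
Then $\gamma=\pi(\Gamma)$ belongs to ${\cal C}_d$.}\\

\textbf{Proof.} If $x_i+x_i^*=0$ for all $i\geq2$, then
\begin{equation}\label{E6}
c(x,x^*)=x_1x_1^*-\sum_{i\geq2}x_i^2\leq x_1x_1^*.
\end{equation}
Applied to differences of points of $\Gamma$, this shows that $\gamma$ is monotone. By Minty's theorem $t=x_1+x_1^*$ maps $\Gamma$ bijectively onto $\R$. So $\dim\Gamma=1$ and $\gamma$ is maximal monotone, say with equation $\sigma=g(t)$.

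We first find a separating polynomial of some degree. Apply (G2) to $\Gamma_\C$, $\ell=x_1+x_1^*$ and $s=x_1^*-x_1$, and let $P(t,\sigma)$ be the resulting product. For generic real $t$ the fibre consists of one real point, at which $s=g(t)$, and of pairs of conjugate points. Hence, for real $\sigma$, the number $P(t,\sigma)$ is $\sigma-g(t)$ times a nonnegative factor. In particular the coefficients of $P$ are real rational functions. Multiplying $P$ by the square of a common denominator, we get a nonzero polynomial satisfying \eqref{E3} on a dense set, and so everywhere.

Next we find a nonzero real polynomial $h$ of degree at most $d$ that vanishes on $\gamma$. By Proposition 2 and (G2), for generic $y=(y_2,\dots,y_n)\in\R^{n-1}$ the section of $G(S)_\C$ by the equations $x_i+x_i^*=y_i$, $i\geq2$, has dimension at most one. By (G3) its image under $\pi$ lies in the zero set of a nonzero polynomial of degree at most $d$. Taking the real or the imaginary part and normalizing, we get a real polynomial $h_y$, of degree at most $d$ and with coefficient vector of norm one, such that
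$$h_y\big(\pi\big((\mu|_{G(S)})^{-1}(t,y)\big)\big)=0\quad\forall t\in\R.$$
Since $(\mu|_{G(S)})^{-1}$ is continuous, we can take for $h$ a cluster point of $h_y$ as $y\to0$. For $n=1$ no limit is needed.

Finally, let $f$ be a separating polynomial of least degree. It has no nonconstant nonnegative factor, since such a factor could be divided out. Thus $f$ is squarefree and each of its irreducible factors takes both signs, so each has infinitely many real zeros. A squarefree polynomial in two variables has only finitely many singular zeros. Near any other zero, $f$ takes both signs, so that zero lies on $\gamma$ by \eqref{E3}. Each irreducible factor of $f$ therefore has infinitely many zeros in common with $h$, and divides $h$. Hence $f$ divides $h$ and $\deg f\leq d$.\hfill$\Box$\\

We can now prove the inequality on which the paper is based. Its constant does not depend on $n$.\\

\textbf{Theorem 5.} {\it Let $S$ be an algebraic maximal monotone operator on $\R^n$ of degree at most $d$. Then
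\begin{equation}\label{E7}
H_S(a+\lambda w)\leq K(d,\lambda)\big(H_S(a+w)+|c(w)|\big)\quad\forall a\in G(S)\ \ \forall w\in\R^n\times\R^n\ \ \forall\lambda\in\R.
\end{equation}
In particular, $\dom\varphi_S$ is an affine subspace.}\\

\textbf{Proof.} We may assume $a=0$. Fix $b\in G(S)$, so that $c(b)\geq0$. We have to bound $-c(\lambda w-b)$ by the right-hand side of \eqref{E7}, which is nonnegative. Let $\Pi$ be the linear span of $w$ and $b$. If $c\geq0$ on $\Pi$, there is nothing to prove. If $c\leq0$ on $\Pi$, then $c(b)=0$, and semidefiniteness gives $[w,b]=0$. Thus $-c(\lambda w-b)=\lambda^2|c(w)|$, which suffices.

Otherwise $\Pi$ is a plane on which $c$ has signature $(1,1)$. On its orthogonal complement with respect to $[\cdot,\cdot]$, the signature is $(n-1,n-1)$. By Sylvester's law of inertia there is a linear automorphism of $\R^n\times\R^n$ that preserves $c$ and maps $\Pi$ onto $\R e_1\times\R e_1$. It preserves maximal monotonicity, algebraicity and the degree, and it transports the gap function. So we may assume $\Pi=\R e_1\times\R e_1$.

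Let $\Gamma$ and $\gamma$ be as in Lemma 4. Then $b\in\Gamma$, whence $-c(\lambda w-b)\leq H_\gamma(\lambda\pi w)$. Applying \eqref{E6} to $w-z$ for $z\in\Gamma$, we get $H_\gamma(\pi w)\leq H_S(w)$. The product of the coordinates of $\pi w$ is $c(w)$, so Lemma 3 gives the desired bound.

By \eqref{E7}, the convex set $\dom\varphi_S-a$ is closed under multiplication by all real numbers. It is therefore a linear subspace.\hfill$\Box$\\

To use this in Banach spaces we isolate two properties. A monotone operator $S:X\rightrightarrows X^*$ with nonempty graph is said to be \textit{of affine type} if
\begin{enumerate}
\item[(A1)] $\aff G(S)\subseteq\dom\varphi_S$;
\item[(A2)] whenever $a,b\in G(S)$ and $c(a-b)=0$, one has $a+t(b-a)\in G(S)$ for all $t\in\R$.
\end{enumerate}
Monotone operators whose graph is an affine subspace are clearly of affine type.

By a \textit{polynomial operator} we mean a single-valued maximal monotone operator $S$ such that $D(S)$ is an affine subspace, not necessarily closed, and such that for some $d\geq1$ and all $x,y\in D(S)$ the map $t\mapsto S(x+t(y-x))$ is a polynomial of degree at most $d$ with coefficients in $X^*$. Every continuous monotone polynomial $X\to X^*$ is an example.

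Next, let $\Omega$ be a $\sigma$-finite measure space, $1<r<\infty$ and $X=L^r(\Omega;\R^n)$. Let $(\beta_\omega)_{\omega\in\Omega}$ be algebraic maximal monotone operators on $\R^n$ whose degrees are bounded by one number $d$. The operator $B$ with
$$G(B)=\{z\in X\times X^*:z(\omega)\in G(\beta_\omega)\mbox{ for almost every }\omega\}$$
is called an \textit{algebraic superposition operator}, provided that this set is nonempty.\\

\textbf{Theorem 6.} {\it The following operators are of affine type:
\begin{enumerate}
\item[(i)] algebraic maximal monotone operators on $\R^n$;
\item[(ii)] algebraic superposition operators;
\item[(iii)] polynomial operators;
\item[(iv)] operators with nonempty graph obtained from operators of affine type by translating the graph, or by forming inverses, Cartesian products, sums or compositions $L^*SL$ with a continuous linear map $L$.
\end{enumerate}}

\textbf{Proof.} (i) Property (A1) follows from Theorem 5. In (A2) the segment joining $a$ and $b$ lies in $G(S)$ by maximality, and a polynomial that vanishes on a segment vanishes on its affine hull.

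(ii) Let $E$ be the set of those $z\in X\times X^*$ for which $H_{\beta_\omega}(z(\omega))$ is bounded above almost everywhere by an integrable function. Then $G(B)\subseteq E\subseteq\dom\varphi_B$. The function $c(z(\cdot))$ is integrable for every $z\in X\times X^*$ and each $\varphi_{\beta_\omega}$ is convex, so $E$ is convex. Fix $a\in G(B)$. The constant in \eqref{E7} is the same for all $\omega$, so $E-a$ is closed under multiplication by real numbers. Hence $E$ is an affine subspace, and (A1) follows. If $a,b\in G(B)$ and $c(a-b)=0$, the nonnegative function $c(a(\cdot)-b(\cdot))$ vanishes almost everywhere, and (A2) follows from (i).

(iii) Property (A2) is obtained as in (i). For (A1), fix $x\in D(S)$ and $w^*\in X^*$. For $h\in D(S)-x$ the function $\phi_h(t)=\langle S(x+th)-Sx,h\rangle$ is a nondecreasing polynomial vanishing at $0$. Its graph $\gamma_h$ is separated by $\eta-\phi_h(\xi)$, so $\gamma_h\in{\cal C}_d$. Moreover,
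$$H_S(x,Sx+\lambda w^*)=\sup_h\,\sup_{t\in\R}\,t\big(\lambda\langle w^*,h\rangle-\phi_h(t)\big)=\sup_hH_{\gamma_h}\big(0,\lambda\langle w^*,h\rangle\big).$$
By Lemma 3 this is at most $K(d,\lambda)H_S(x,Sx+w^*)$. Thus the convex set
$$W_x=\{w^*\in X^*:(x,Sx+w^*)\in\dom\varphi_S\}$$
is a linear subspace.

Let $y\in D(S)$ and $w^*\in W_x$. The midpoints of $(x,Sx+2tw^*)$ and $(2y-x,S(2y-x))$, $t\in\R$, belong to $\dom\varphi_S$ and have first component $y$. Taking differences, we get $w^*\in W_y$. So $W=W_x$ does not depend on $x$. Since $\dom\varphi_S$ is convex, the map $D(S)\to X^*/W$ induced by $S$ preserves convex combinations, and is therefore affine. Hence $G(S)+(\{0\}\times W)$ is an affine subspace lying between $G(S)$ and $\dom\varphi_S$.

(iv) The assertion is immediate for translations, inverses and products. A point of $\aff G(S+T)$ has the form $(x,s^*+t^*)$ with $s^*\in S^\af x$ and $t^*\in T^\af x$. For any two monotone operators whose domains meet one has
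\begin{equation}\label{E8}
H_{S+T}(x,s^*+t^*)\leq H_S(x,s^*)+H_T(x,t^*),
\end{equation}
which gives (A1). The value of $c$ at the difference of two points of $G(S+T)$ is the sum of the corresponding nonnegative values for $S$ and $T$. If it is zero, both are zero, and (A2) follows. Similarly, a point of $\aff G(L^*SL)$ has the form $(x,L^*y^*)$ with $y^*\in S^\af(Lx)$, and both properties follow from the identity $c(x,L^*y^*)=c(Lx,y^*)$ applied to differences.\hfill$\Box$

\section{Range and surjectivity results for the sum}

We treat $\R^n$ first, where no assumption on the sum is needed. The main statement is preceded by a description of the domain of the Fitzpatrick function.\\

\textbf{Lemma 7.} {\it Let $S$ be a maximal monotone operator of affine type on $\R^n$. There is a linear subspace $I\subseteq\R^n\times\R^n$ such that $G(S)+I=G(S)$ and $\dom\varphi_S$ is a translate of $I^\circ=\{z:[z,u]=0\ \forall u\in I\}$. If $0\in\dom\varphi_S$, then there is a constant $C$ with
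\begin{equation}\label{E9}
c(a)\geq\dist(a,I)-C\quad\forall a\in G(S).
\end{equation}}

\textbf{Proof.} For the first assertion we may assume $0\in G(S)$. Let
$$I=\{u:c(u)=0,\ [u,b]=0\ \forall b\in G(S)\}.$$
For $u\in I$ and $a,b\in G(S)$ one has $c(a+u-b)=c(a-b)\geq0$, so $G(S)+I=G(S)$ by maximality. In particular $I\subseteq G(S)$. Hence $[\cdot,\cdot]$ vanishes on $I\times I$, and $I$ is a linear subspace. From $\varphi_S(z)\geq\sup_{u\in I}[z,u]$ we get $\dom\varphi_S\subseteq I^\circ$.

Suppose that $z\in I^\circ$ and $[z,b_k]-c(b_k)\to+\infty$ for some $b_k\in G(S)$. This quantity is unchanged when an element of $I$ is added to $b_k$, so we may take $b_k$ orthogonal to $I$ in the Euclidean sense. Then $\|b_k\|\to\infty$ and, along a subsequence, $b_k/\|b_k\|$ tends to some $u\notin I$. For large $k$ we have $0\leq c(b_k)\leq[z,b_k]$, whence $c(u)=0$. For $y\in\dom\varphi_S$ and large $k$,
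$$[y,b_k]\leq\varphi_S(y)+c(b_k)\leq\varphi_S(y)+[z,b_k],$$
whence $[y,u]\leq[z,u]$. By (A1) the linear form $[\cdot,u]$ is thus bounded above on the linear span of $G(S)$, and so vanishes there. This means $u\in I$, a contradiction. Therefore $\dom\varphi_S=I^\circ$.

Now drop the normalization $0\in G(S)$ and suppose $0\in\dom\varphi_S$. Then $\dom\varphi_S=I^\circ$, and the convex function $\varphi_S$ is bounded above by some $C$ on the unit ball of this subspace. For $e$ in this ball and $a\in G(S)$ we have $c(a)\geq[e,a]-C$. The supremum of $[e,a]$ over the ball is $\dist(a,I)$.\hfill$\Box$\\

\textbf{Theorem 8.} {\it Let $S$ and $T$ be maximal monotone operators on $\R^n$. Assume that $S$ is of affine type and that $T$ is of affine type or polyhedral. This holds in particular if $S$ is algebraic and $T$ is algebraic or polyhedral. For $p,p^*\in\R^n$ the following are equivalent:
\begin{enumerate}
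\item[(i)] $p^*\in R(S(p+\cdot)+T(\cdot))$;
\item[(ii)] $p^*\in R(S^\af(p+\cdot)+T(\cdot))$;
\item[(iii)] $\exists f_S\in{\cal F}_S$ $\exists f_T\in{\cal F}_T$ with $\dom f_S\cap(\dom\hat f_T+(p,p^*))\neq\emptyset$.
\end{enumerate}
When $T$ is of affine type, they are also equivalent to
\begin{enumerate}
\item[(iv)] $p^*\in R(S^\af(p+\cdot)+T^\af(\cdot))$.
\end{enumerate}
If $D(S)\cap(p+D(T))\neq\emptyset$, then $S(p+\cdot)+T(\cdot)$ is maximal monotone and its range is a convex polyhedron.}\\

\textbf{Proof.} Clearly (i) implies (ii), and (ii) implies (iv). By (A1), statement (ii) implies (iii) with $f_S=\varphi_S$ and $f_T=\varphi_T$, and so does (iv) when $T$ is of affine type.

``(iii) $\Rightarrow$ (i)'' By the minimality of the Fitzpatrick functions there is a point $z_0$ in $\dom\varphi_S\cap(\dom\hat\varphi_T+(p,p^*))$. Translate $G(S)$ by $-z_0$ and $G(-T)$ by $(p,p^*)-z_0$. We may then assume that $\varphi_S(0)$ and $\varphi_T(0)$ are finite, and we must show that $G(S)\cap G(-T)\neq\emptyset$. Let $I$ and $C$ be as in Lemma 7.

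The Yosida approximation $T_k=(T^{-1}+\frac1k\Id)^{-1}$ is single-valued, maximal monotone and everywhere defined. By the sum theorem and Minty's theorem there is $x_k$ with $0\in Sx_k+T_kx_k+\frac1kx_k$. With $y_k^*=T_kx_k$ we have
$$a_k=\big(x_k,-y_k^*-\tfrac1kx_k\big)\in G(S),\qquad b_k=\big(x_k-\tfrac1ky_k^*,-y_k^*\big)\in G(-T),$$
and a direct computation gives $c(a_k)+k\|a_k-b_k\|^2=c(b_k)$. Since $c\leq\varphi_T(0)$ on $G(-T)$, we obtain from \eqref{E9}
\begin{equation}\label{E10}
\dist(a_k,I)+k\|a_k-b_k\|^2\leq C+c(b_k)\leq C+\varphi_T(0).
\end{equation}
Thus $a_k-b_k\to0$, and there are $u_k\in I$ such that the points $a_k-u_k\in G(S)$ form a bounded sequence. Along a subsequence they converge to some $\bar a\in G(S)$, and $b_k-u_k\to\bar a$ as well. As $G(S)+I=G(S)$, it is enough to show that $\bar a\in G(-T)+I$.

If $T$ is polyhedral, then $G(-T)+I$ is a finite union of polyhedra, so it is closed and contains $\bar a$. If $T$ is of affine type, apply Lemma 7 to $T$ and change the sign of the dual variable. We get a subspace $I'$ and a constant $C'$ with $G(-T)+I'=G(-T)$ and $-c(b_k)\geq\dist(b_k,I')-C'$. By \eqref{E10}, $\dist(b_k,I')\leq C+C'$. Along a further subsequence, $b_k-u_k'\to\bar b\in G(-T)$ for suitable $u_k'\in I'$. Then $\bar a-\bar b=\lim(u_k'-u_k)\in I'+I$, so again $\bar a\in G(-T)+I$.

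It remains to prove the last assertion. By the equivalences just established, the range is the set of those $p^*$ for which $(p,p^*)\in\dom\varphi_S-\dom\hat\varphi_T$, so it is convex. By (ii) or (iv) it is a finite union of polyhedra. Hence it is a polyhedron (cf. \cite[Theorem 19.6]{R1}). Finally, take $x$ and $s^*\in S(p+x)$, $t^*\in Tx$. The operator $T+\Id$ is maximal monotone, and it is of affine type or polyhedral. For every $x^*$,
$$H_{T+\Id}(x,x^*)\leq\sup_{y\in\R^n}\langle x^*-t^*-y,y-x\rangle<+\infty.$$
So the point $(p+x,s^*)$ shows that (iii) holds for the pair $S$, $T+\Id$ and every $p^*$. Hence $S(p+\cdot)+T(\cdot)+\Id$ is surjective, and Minty's theorem gives maximality.\hfill$\Box$\\

\textit{Remark 1.} For arbitrary maximal monotone operators, \cite[Theorem 3]{BG} (numbered as in the arXiv version) says that (i) is equivalent to (iii) together with the lower semicontinuity and the exactness of $f_S^*\square\big(\hat f_T^*+\langle(p^*,p),(\cdot,\cdot)\rangle\big)$ at $(p^*,p)$. For the operators in Theorem 8 these two requirements can be deleted. When both operators are algebraic, Theorem 5 shows that $\dom\varphi_S-\dom\hat\varphi_T$ has no relative boundary, so at that stage one could also conclude with the interiority condition of \cite{Z}. When $T$ is polyhedral the relative boundary may be nonempty, and its points are covered too. Example 1 of \cite{BG} is of this kind, with the roles of $S$ and $T$ interchanged.\\

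We return to a general reflexive space $X$. In the first part of the next statement no structure is required of $T$.\\

\textbf{Theorem 9.} {\it Let $S:X\rightrightarrows X^*$ be of affine type, $T:X\rightrightarrows X^*$ be monotone and $p\in X$. Assume that $M=S(p+\cdot)+T(\cdot)$ is maximal monotone.
\begin{enumerate}
\item[(i)] The set $F=R(S^\af(p+\cdot)+T(\cdot))$ satisfies
\begin{equation}\label{E11}
\sqri(\co F)\subseteq R(M)\subseteq F\subseteq\cl R(M).
\end{equation}
In particular, $M$ is surjective if and only if $S^\af(p+\cdot)+T(\cdot)$ is surjective.
\item[(ii)] If $T$ is also of affine type, then \eqref{E11} holds for the affine subspace $F=R(S^\af(p+\cdot)+T^\af(\cdot))$, and $R(M)=F$ whenever $F$ is closed. Moreover, there is a closed linear subspace $V\subseteq X$ such that $\cl R(M)$ is a translate of $V^\perp$ and every nonempty set $M^{-1}(p^*)$ is a translate of $V$.
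\end{enumerate}}

\textbf{Proof.} In both cases $R(M)\subseteq F$. By (A1) and \eqref{E8}, applied to $S(p+\cdot)$ and $T$, the set $F$ lies in the projection of $\dom\varphi_M$ onto $X^*$, which is convex. Proposition 1, applied to $\co F$, gives \eqref{E11}. A closed affine subspace $F$ satisfies $\sqri F=F$, and this yields the assertions on surjectivity and on equality.

In case (ii), $\cl R(M)=\cl F$ is a closed affine subspace, so it is a translate of $V^\perp$ for a closed subspace $V\subseteq X$. By maximality, $M(x+v)=Mx$ for $x\in X$ and $v\in V$. Conversely, let $p^*\in Mx\cap M(x+v)$. By Theorem 6(iv) the operator $M$ has property (A2), so $p^*\in M(x+tv)$ for all $t\in\R$. Monotonicity then forces $\langle y^*-p^*,v\rangle=0$ for all $y^*\in R(M)$, that is, $v\in V$.\hfill$\Box$\\

The maximality of the sum can be dispensed with under a closedness condition that involves only two affine subspaces.\\

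\textbf{Corollary 10.} {\it Let $S,T:X\rightrightarrows X^*$ be maximal monotone and of affine type, and let $E=\aff G(S)-\aff G(-T)$. The pairs $(p,p^*)$ for which \eqref{E1} is solvable form a dense subset of $E$. If $E$ is closed, they form all of $E$.}\\

\textbf{Proof.} On $X\times X^*$ consider the operators $(x,y^*)\mapsto Sx\times T^{-1}y^*$ and $(x,y^*)\mapsto(y^*,-x)$. Both are maximal monotone and of affine type, and their sum is maximal monotone by the sum theorem. The isomorphism $(p,p^*)\mapsto(p^*,-p)$ maps $G(S)-G(-T)$ onto the range of this sum, and $E$ onto the corresponding set $F$ of Theorem 9(ii).\hfill$\Box$\\

In $\R^n$ the maximality of the sum is provided by Theorem 8, and all affine subspaces are closed. Theorem 9(ii) therefore gives the alternative announced in the title.\\

\textbf{Corollary 11.} {\it Let $S$ and $T$ be algebraic maximal monotone operators on $\R^n$, and let $p\in D(S)-D(T)$. There is a linear subspace $V\subseteq\R^n$ such that the range of $S(p+\cdot)+T(\cdot)$ is a translate of $V^\perp$ and every nonempty solution set of \eqref{E1} is a translate of $V$. In particular, the following are equivalent:
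\begin{enumerate}
\item[(i)] $S(p+\cdot)+T(\cdot)$ is surjective;
\item[(ii)] $\{p\}\times\R^n\subseteq\aff G(S)-\aff G(-T)$;
\item[(iii)] for some $p^*$ the solution set of \eqref{E1} is nonempty and bounded;
\item[(iv)] for every $p^*$ the inclusion \eqref{E1} has exactly one solution.
\end{enumerate}}

\textit{Remark 2.} By Proposition 2, every nonempty relatively open part of the graph of an algebraic maximal monotone operator is Zariski dense in it, and so has the same affine hull. The solvability of \eqref{E1} is thus decided by linear algebra from arbitrarily small pieces of the two graphs.\\

\textit{Remark 3.} Let $N:\R^n\to\R^n$ be nonexpansive with algebraic graph, for instance a nonexpansive rational map without real poles. Corollary 11, with $S=\Id-N$ and $T=0$, shows that either $N$ has a fixed point or there is $v\in\R^n$ with $\langle x-Nx,v\rangle=1$ for all $x$.\\

The first of the following examples illustrates the criterion. The other two show its limits.\\

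\textit{Example 1.} On $\R^2$ let $S(x_1,x_2)=(x_1^{5/3}-x_2,\,x_1)$ and $T(x_1,x_2)=(x_1^{1/3}+x_2,\,-x_1)$. Both are continuous, monotone and algebraic. For instance, $G(S)$ is given by $(x_1^*+x_2)^3=x_1^5$ and $x_2^*=x_1$. The affine hulls of the graphs are the hyperplanes $x_2^*=x_1$ and $x_2^*=-x_1$, so Theorem 8 gives $R(S(p+\cdot)+T(\cdot))=\R\times\{p_1\}$. Both operators are surjective, so the approximation of this range by $R(S)+R(T)$, as in \cite{BH}, fails here.\\

\textit{Example 2.} Let $X=\R$, $Sx=x+\sqrt{1+x^2}$ and $T=0$. The function $S$ is real analytic and semialgebraic, and its graph is one of the two branches of the hyperbola $(x^*)^2-2xx^*=1$. One has $\aff G(S)=\R^2$ and $\varphi_S(0,0)=1/2$. Thus (ii), (iii) and (iv) of Theorem 8 hold for $p=p^*=0$, but $R(S+T)=(0,+\infty)$. Moreover, $S+T$ is injective and not surjective. So it is not enough that the graph be a connected component of an algebraic set.\\

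\textit{Example 3.} Let $X=H^1(0,1)$, $\langle Su,v\rangle=\int_0^1u^3v$ and $T=0$. Then $S$ is a polynomial operator. Its range contains the functions $0$, $1$ and $1+t$, but not the function $t$, because $t^{1/3}\notin H^1(0,1)$. So in infinite dimensions the range itself need not be an affine subspace, and the closedness of $F$ cannot be omitted from the equality in Theorem 9(ii).

\section{Applications}

\subsection{When $T$ is the normal cone of a polyhedron}

Let $U=\{x\in\R^n:Ax\leq b\}$ be nonempty, where $A$ is an $m\times n$ matrix. Its normal cone $N_U$ is maximal monotone and polyhedral. The solvability of a variational inequality on $U$ reduces to a system of linear inequalities.\\

\textbf{Corollary 12.} {\it Let $S$ be an algebraic maximal monotone operator on $\R^n$. Then $p^*\in R(S+N_U)$ if and only if there are $x\in U$ and $y\in\R^m_+$ with $(x,p^*-A^\top y)\in\aff G(S)$.}\\

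\textbf{Proof.} Necessity follows from $R(N_U)\subseteq A^\top\R^m_+$. For sufficiency, let $f_T(x,x^*)=\delta_U(x)+\sigma_U(x^*)$ be the sum of the indicator and support functions of $U$. It is a representative function of $T=N_U$ and is finite at $(x,A^\top y)$. By (A1), condition (iii) of Theorem 8 holds with $p=0$ and $f_S=\varphi_S$.\hfill$\Box$\\

\textit{Remark 4.} In particular, the complementarity problem $x\geq0$, $x^*\geq0$, $x^*\in Sx$, $\langle x^*,x\rangle=0$ is solvable as soon as $\aff G(S)$ meets $\R^n_+\times\R^n_+$. For an affine map $S$ this is the theorem that a feasible monotone linear complementarity problem is solvable (cf. \cite{C}).

\subsection{When both operators are subdifferentials}

Let $f,g:\R^n\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with conjugates $f^*$ and $g^*$.\\

\textbf{Corollary 13.} {\it Assume that $\partial f$ is algebraic and that $\partial g$ is algebraic or polyhedral. If $\inf(f+g)$ is finite, then $0\in R(\partial f+\partial g)$. Consequently,
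$$\min_{x\in\R^n}\big[f(x)+g(x)\big]=\max_{x^*\in\R^n}\big[-f^*(x^*)-g^*(-x^*)\big],$$
and both extrema are attained.}\\

\textbf{Proof.} The domain of an algebraic maximal monotone operator is closed, by Theorem 8 applied to its inverse and the zero operator. The domain of a polyhedral operator is closed as well. Since $D(\partial f)$ is dense in $\dom f$, the two sets coincide, and likewise for $g$. They meet, because the infimum is finite. By Theorem 8, $\partial f+\partial g$ is maximal monotone with closed range. It therefore equals $\partial(f+g)$, whose range is dense in $\dom(f+g)^*$. The latter set contains $0$. So there are $x$ and $x^*\in\partial f(x)$ with $-x^*\in\partial g(x)$, and these points attain the two extrema with equal values.\hfill$\Box$\\

\textit{Remark 5.} For a convex polynomial $f$ and the indicator function $g$ of a polyhedron, the attainment of the minimum is known (cf. \cite{BK, SSW}). Corollary 13 also applies to convex rational functions without real poles and to their conjugates. A further example is $f(x)=\|x\|^{1+r}/(1+r)$ with $r=(2k+1)/(2l+1)$, where $k,l\geq0$ are integers. Here $\partial f$ is given by $\|x^*\|^{2l}x^*=\|x\|^{2k}x$.

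\subsection{When $S$ is built from superposition operators}

For $j=1,\dots,m$ let $B_j$ be an algebraic superposition operator on $Y_j=L^{r_j}(\Omega_j;\R^{n_j})$, and let $L_j:X\to Y_j$ be linear and continuous. Let $A:X\rightrightarrows X^*$ be monotone with linear graph.\\

\textbf{Corollary 14.} {\it Assume that $M=A+\sum_{j=1}^mL_j^*B_jL_j$ is maximal monotone. Then $\cl R(M)$ is an affine subspace. The range of $M$ is dense in $X^*$ if and only if $M^{-1}(p^*)$ is nonempty and bounded for some $p^*$, and $M$ is surjective if and only if $\aff R(M)=X^*$.}\\

\textbf{Proof.} By Theorem 6, $M$ is of affine type. Apply Theorem 9(ii) with $S=M$, $T=0$ and $p=0$, noting that $F=\aff R(M)$.\hfill$\Box$\\

\textit{Remark 6.} When $X$ is a reflexive Sobolev space, this applies to systems of the form
$$Au-\operatorname{div}\beta_1(\omega,\nabla u)+\beta_2(\omega,u)\ni p^*,$$
provided that the left-hand side is maximal monotone. The laws $\beta_j(\omega,\cdot)$ must be algebraic maximal monotone operators of bounded degree. They may be implicit and may degenerate on parts of the domain, and neither a potential nor coercivity is required.

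\begin{thebibliography}{99}

\bibitem{ACZ} A.A. Ahmadi, A. Chaudhry, J. Zhang: \textit{Higher-order Newton methods with polynomial work per iteration}, Adv. Math. 452 (2024), 109808.

\bibitem{BK} E.G. Belousov, D. Klatte: \textit{A Frank--Wolfe type theorem for convex polynomial programs}, Comput. Optim. Appl. 22 (2002), 37--48.

\bibitem{BR} A. Bia\l ynicki-Birula, M. Rosenlicht: \textit{Injective morphisms of real algebraic varieties}, Proc. Amer. Math. Soc. 13 (1962), 200--203.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy: \textit{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{b} J.M. Borwein: \textit{Maximal monotonicity via convex analysis}, J. Convex Anal. 13 (2006), 561--586.

\bibitem{BG} R.I. Bo\c t, S.-M. Grad: \textit{Closedness type regularity conditions for surjectivity results involving the sum of two maximal monotone operators}, Cent. Eur. J. Math. 9 (2011), 162--172; arXiv:1007.3652.

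\bibitem{BH} H. Brezis, A. Haraux: \textit{Image d'une somme d'op\'erateurs monotones et applications}, Israel J. Math. 23 (1976), 165--186.

\bibitem{C} R.W. Cottle: \textit{Note on a fundamental theorem in quadratic programming}, J. Soc. Indust. Appl. Math. 12 (1964), 663--665.

\bibitem{F} S. Fitzpatrick: \textit{Representing monotone operators by convex functions}, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59--65.

\bibitem{He} J. Heintz: \textit{Definability and fast quantifier elimination in algebraically closed fields}, Theoret. Comput. Sci. 24 (1983), 239--277.

\bibitem{KR} K. Kurdyka, K. Rusek: \textit{Surjectivity of certain injective semialgebraic transformations of $\R^n$}, Math. Z. 200 (1988), 141--148.

\bibitem{ML} J.E. Mart\'inez-Legaz: \textit{Some generalizations of Rockafellar's surjectivity theorem}, Pac. J. Optim. 4 (2008).

\bibitem{Mi} G.J. Minty: \textit{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. 29 (1962), 341--346.

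\bibitem{RM} M. Rocco, J.E. Mart\'inez-Legaz: \textit{On surjectivity results for maximal monotone operators of type (D)}, J. Convex Anal. 18 (2011), 545--576.

\bibitem{R1} R.T. Rockafellar: \textit{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{R2} R.T. Rockafellar: \textit{On the maximality of sums of nonlinear monotone operators}, Trans. Amer. Math. Soc. 149 (1970), 75--88.

\bibitem{Sh} I.R. Shafarevich: \textit{Basic Algebraic Geometry 1}, 2nd ed., Springer, Berlin, 1994.

\bibitem{SS} S. Simons: \textit{From Hahn--Banach to Monotonicity}, 2nd ed., Lecture Notes in Mathematics 1693, Springer, 2008.

\bibitem{SSW} L. Slot, D. Steurer, M. Wiedmer: \textit{Hesse's redemption: efficient convex polynomial programming}, arXiv:2511.03440, 2025.

\bibitem{W} H. Whitney: \textit{Elementary structure of real algebraic varieties}, Ann. of Math. 66 (1957), 545--556.

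\bibitem{Z} C. Z\u alinescu: \textit{A new convexity property for monotone operators}, J. Convex Anal. 13 (2006), 883--887.

\end{thebibliography}

\end{document}
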